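# Stability and Second-Order Optimality of Gaussian Entanglement of Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine to second order the entanglement needed to prepare $n$ copies of any entangled bosonic Gaussian state, on finitely many modes, with fidelity $1-\varepsilon$. It equals $nE_{\rm F}^{\rm G}+\sqrt{nv}\,\Phi^{-1}(1-\varepsilon)+o(\sqrt n)$, where $v$ is the variance of the entanglement spectrum of the optimal pure Gaussian state. No assumption on the rank is needed. The proof strengthens the known affine relation between entanglement and quadratic observables in two ways. A Wehrl-entropy remainder shows that the optimal decomposition is unique for every entangled two-mode Gaussian state, and more generally whenever the optimal pure state has no unentangled modes. An exponential version bounds the upper tail of the observable at given Schmidt number. For thermal-loss, thermal-amplifier and additive-noise channels that have nonzero thermal noise and do not break entanglement, the simulation cost has the same two leading terms. They are followed by a negative term of order $n^{1/3}$, up to a logarithmic factor.

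*Introduction.—* Two laboratories can prepare any Gaussian state by randomly displacing a single pure Gaussian state, called the seed. For covariance matrix $V$, the cheapest seed defines the Gaussian entanglement of formation [1],
$$E_{\rm F}^{\rm G}(V)=\min\{E(\gamma):\gamma\le V,\ \gamma\text{ pure}\},\tag{1}$$
where $E$ is the entropy of entanglement. For two decades, the optimality of this recipe was known only for special families [2]. Adesso [3] proved that Eq. (1) equals the entanglement of formation $E_{\rm F}$ and the entanglement cost $E_{\rm C}$ of every two-mode Gaussian state, through an affine inequality for Einstein–Podolsky–Rosen (EPR) observables. Gao and Adesso extended the identity and the inequality to any number of modes [4]. They then treated Rényi orders above one and found the strong converse exponent [5].

These results fix rates and exponents. They do not say whether other decompositions tie with the Gaussian one, or whether collective decompositions beat it at a fixed error. Let $F_K(\rho)$ be the best squared Uhlmann fidelity with which local operations and classical communication (LOCC) prepare $\rho$ from a maximally entangled state of Schmidt rank $K$. Then [5,6]
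$$F_K(\rho)=\sup\ \mathbb E\sum_{l=1}^Kp_l(\psi),\tag{2}$$
where $\mathbb E$ averages over a pure-state decomposition of $\rho$ and $p_1\ge p_2\ge\cdots$ are Schmidt probabilities. The cost $C_\varepsilon(\rho)=\min\{\ln K:F_K(\rho)\ge1-\varepsilon\}$ thus depends on the whole entanglement spectrum.

The second-order cost of pure states is known [7]. For mixed states a new effect can occur: there is a qubit–qudit state for which a joint decomposition beats all independent ones at order $\sqrt n$ [8]. For Gaussian states, the Rényi bound of Ref. [5] is trivial once $\ln K\ge nE_{\rm F}^{\rm G}$. The same work solves the finite-size simulation of quantum-limited channels by majorization [9], and leaves the thermal case open.

In this Letter, we show that the Gaussian decomposition remains optimal at order $\sqrt n$ for every Gaussian state (Theorem 3). This contains the identity $E_{\rm C}=E_{\rm F}^{\rm G}$ of Refs. [3,4] as its leading term. We also determine the form of all decompositions attaining $E_{\rm F}$, and we obtain the order of the third term for noisy channels, up to a logarithmic factor.

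*Main results.—* We write $R$ for the vector of quadratures, take the vacuum covariance to be $I/2$, and use natural logarithms. Up to local Gaussian unitaries, an entangled pure Gaussian state $\Psi$ is a product of two-mode squeezed vacua
$$|\Psi_{q_j}\rangle=\sqrt{1-q_j^2}\sum_kq_j^k|k,k\rangle,\qquad q_j=e^{-w_j}\in(0,1),$$
and of local vacua [10]. We call these the paired and unpaired modes. The column $z$ of annihilators of $\Psi$ consists of
$$e_j=\frac{b_j-q_ja_j^\dagger}{\sqrt{1-q_j^2}},\qquad f_j=\frac{a_j-q_jb_j^\dagger}{\sqrt{1-q_j^2}},$$
and the annihilators of the unpaired modes. Put
$$\kappa(x)=\frac{x}{\sinh x},\quad \kappa_j=\kappa(w_j),\quad Q(z)=\sum_j\kappa_je_jf_j,\quad v=\sum_j\kappa_j^2,\quad \mathcal E=E(\Psi).$$
On Alice's paired modes, the entanglement Hamiltonian is
$$L=-\ln\Psi_A=\mathcal E+Q+Q^\dagger+\sum_j\frac{2w_j}{1-q_j^2}\,(f_j^\dagger f_j+q_j^2e_j^\dagger e_j).\tag{3}$$
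It has mean $\mathcal E$ and variance $v$ in $\Psi$.

Call a Hermitian matrix $M$ *admissible* if $\zeta^\dagger M\zeta\ge2|Q(\zeta)|$ for every complex vector $\zeta$. It defines the observable
$$G=\mathcal E+Q+Q^\dagger-z^\dagger Mz=\Gamma-H,\qquad\Gamma=\mathcal E+\tfrac12\operatorname{Tr}M,\tag{4}$$
where $H$ is a sum of squares of real linear forms in $R$. For one pair and a gain $t\in(q,1]$, take $M=\kappa_1\operatorname{diag}(\vartheta^{-1},\vartheta)$ with $\vartheta=(t-q)/(1-tq)$. Then $H$ is proportional to $(tx_A-x_B)^2+(tp_A+p_B)^2$, which is the EPR observable of Ref. [3] up to constants.

Let $\mathcal Q_\psi$ be the Husimi function of $\psi$ on the $m$ paired modes, taken with respect to the coherent states of $e_j,f_j$. The excess Wehrl entropy is
$$\mathcal W(\psi)=-\int\mathcal Q_\psi\ln\mathcal Q_\psi\,\frac{d^{2m}\zeta}{\pi^m}-m .$$
It is nonnegative, and vanishes only if the paired modes are in a displaced copy of $\bigotimes_j\Psi_{q_j}$ [11].

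*Theorem 1.—* For every admissible $M$ and every pure state $\psi$ of finite energy,
$$E(\psi)\ge\langle G\rangle_\psi+c_\Psi\mathcal W(\psi),\qquad c_\Psi=\frac{w}{2\sinh2w},\quad w=\max_jw_j.\tag{5}$$

Without its last term, Eq. (5) is the affine inequality of Refs. [3,4]. The constant $c_\Psi$ depends neither on $M$ nor on the number of copies.

*Theorem 2.—* Let $G=\Gamma-H$, where $\Gamma>0$ and $H$ is a finite sum of squares of real affine functions of $R$. Suppose that $\langle G\rangle_\psi\le E(\psi)$ for all finite-energy pure states. Then every pure state $\phi$ obeys
$$\ln\langle e^{-\tau H}\rangle_\phi\le[S_\alpha(\phi_A)-\Gamma]\tanh\tau,\qquad\alpha=\frac1{1+\tanh\tau},\tag{6}$$
for all $\tau>0$, where $S_\alpha$ is the Rényi entropy. Consequently, for every state $\rho$, every $K$ and every $\Delta>0$,
$$\sqrt{F_K(\rho)}\le\sqrt{\Pr\nolimits_\rho(G\le\ln K+\Delta)}+\exp\!\Big(-\frac{\Delta^{3/2}}{3\sqrt\Gamma}\Big).\tag{7}$$

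The closest earlier statement is the Gaussian operator bound on Rényi norms in Ref. [5], where the operator is obtained from a separate optimization at each order. Equation (6) uses one observable at all orders and needs only the affine inequality as input.

*Proof strategy.—* For Theorem 1 we damp the modes $z$ and heterodyne the lost light. This carries any pure state, through pure states, toward the seed. The generator involves the second variations along $e_j\psi$ and $f_j\psi$ that Adesso used at a minimizer [3]. We bound it at every state and for a family of spectral functions, and we retain a remainder that measures the spread of the state in phase space. The process is a quantum analogue of stochastic localization, and the remainder integrates to $\mathcal W$ by Föllmer's entropy formula [12].

Theorem 2 follows Gross's derivation of hypercontractivity from a logarithmic Sobolev inequality [13], with a Stroock–Varopoulos estimate [14] for Schmidt coefficients. Complete proofs are in the Supplemental Material (SM).

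*Gaussian optimality and uniqueness.—* From now on, $\rho_V$ is a centered entangled Gaussian state and $\Psi$ attains Eq. (1). Lemma S3 of the SM gives admissible observables with $\operatorname{Tr}\rho_VG$ arbitrarily close to $\mathcal E$. Averaging Eq. (5), we find that every decomposition of $\rho_V$ satisfies
$$\mathbb E\,E(\psi)\ge E_{\rm F}^{\rm G}(V)+c_\Psi\,\mathbb E\,\mathcal W(\psi).\tag{8}$$
In an optimal decomposition, almost every component is therefore a displaced copy of $\bigotimes_j\Psi_{q_j}$ times a state of the unpaired modes. The latter must be unentangled.

If there are no unpaired modes, the characteristic function of $\rho_V$ fixes the law of the displacement, so *the optimal decomposition is unique*. This covers every entangled two-mode Gaussian state, for which Ref. [3] left uniqueness undecided.

*Entanglement cost at finite error.—* Let $\Phi$ be the standard normal distribution function. Our main result is the following.

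*Theorem 3.—* For every entangled Gaussian state on finitely many modes,
$$\sup_K\Big|F_K(\rho_V^{\otimes n})-\Phi\Big(\frac{\ln K-n\mathcal E}{\sqrt{nv}}\Big)\Big|\longrightarrow0.\tag{9}$$
Hence, for fixed $0<\varepsilon<1$,
$$C_\varepsilon(\rho_V^{\otimes n})=nE_{\rm F}^{\rm G}(V)+\sqrt{nv}\,\Phi^{-1}(1-\varepsilon)+o(\sqrt n).\tag{10}$$
If all symplectic eigenvalues of $V$ exceed $1/2$, the remainder in Eq. (10) is $O(n^{1/3}\ln^{2/3}n)$.

In particular, $v$ is the same for all minimizers in Eq. (1).

A subscript $n$ on an observable denotes its sum over $n$ copies. At most $K$ Schmidt probabilities can be $\ge1/K$, so the Gaussian ensemble gives $F_K\ge\Pr(L_n\le\ln K)$ in $\Psi^{\otimes n}$. The Berry–Esseen theorem then gives the lower bound in Eq. (9), with error $O(n^{-1/2})$.

Suppose that all symplectic eigenvalues exceed $1/2$. Lemma S3 then provides an observable (4) whose law in $\rho_V$ equals its law in $\Psi$. Since $G\Psi=L\Psi$, this law has mean $\mathcal E$ and variance $v$. Apply Eq. (7) to $G_n$ with $\Delta=(n\Gamma\ln^2n)^{1/3}$. Its last term is $n^{-1/3}$, and Berry–Esseen gives the converse with the stated remainder.

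This argument can fail completely when $\rho_V$ has vacuum normal modes. Consider a squeezed vacuum with displacement noise on $f$ alone, as produced by pure loss. Then $\operatorname{Tr}\rho_VG=\mathcal E$ forces $M_{ff}=0$, which is not admissible. In Sec. S5 we use the damping process to localize the components of an arbitrary decomposition, and we test each component with an observable centered at its own location. The missing part of $v$ then appears as vacuum noise.

*Noisy channels.—* Let $\mathcal N$ be a thermal-loss or thermal-amplifier channel with transmissivity or gain $\tau_{\mathcal N}\ne1$ and $N_B>0$ environment photons. Alternatively, let it add Gaussian noise of variance $\xi>0$, with $\tau_{\mathcal N}=1$. As in Ref. [3], put
$$\delta_{\mathcal N}=\frac{|1-\sqrt{\tau_{\mathcal N}}|}{1+\sqrt{\tau_{\mathcal N}}}\big(\sqrt{N_B+1}+\sqrt{N_B}\big)^2,\qquad\text{respectively}\quad\delta_{\mathcal N}=\xi.$$
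Assume $\delta_{\mathcal N}<1$, which means that $\mathcal N$ does not break entanglement. Let $\mathcal E$ and $v$ refer to $\Psi_q$ with $q=(1-\delta_{\mathcal N})/(1+\delta_{\mathcal N})$. Let $C^{(n)}_\varepsilon(\mathcal N)$ be the least $\ln K$ for which LOCC simulates $n$ uses with fidelity at least $1-\varepsilon$ in every adaptive test.

*Theorem 4.—* For these channels and fixed $0<\varepsilon<1$, there are $c,C>0$ such that, for large $n$,
$$cn^{1/3}\le n\mathcal E+\sqrt{nv}\,\Phi^{-1}(1-\varepsilon)-C^{(n)}_\varepsilon(\mathcal N)\le Cn^{1/3}\ln^{2/3}n.\tag{11}$$
The same holds for parallel tests.

For $N_B=0$, the optimal simulation fidelity is exactly $F_K(\Psi_q^{\otimes n})$ [5], and the difference in Eq. (11) is $O(\ln n)$. Theorem 4 shows that this exact formula fails at any positive thermal noise. The saving comes from a non-Gaussian teleportation resource that simulates $\mathcal N$ exactly.

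*Conclusion and Outlook.—* Gaussian decompositions are optimal for the Schmidt spectrum of every Gaussian state on the scale of its fluctuations, and every decomposition attaining $E_{\rm F}$ is Gaussian on the paired modes. We do not know whether a term of order $n^{1/3}$ occurs for a fixed Gaussian state, or whether the logarithm in Eq. (11) is needed. For states with vacuum normal modes, we give no rate in Eq. (9).

---

# Supplemental Material

## S1. Preliminaries

We write Schmidt decompositions as $\chi=\sum_l\sigma_l|l\rangle|l\rangle$ and put $x_{lr}=\ln(\sigma_l/\sigma_r)$. Expectations $\langle O\rangle_\chi=\langle\chi|O|\chi\rangle$ are not normalized. The energy is $R^2=R^{\mathsf T}R=R_A^2+R_B^2$.

As in Ref. [3], we pad the two kernels so that the local bases have a common index set. Matrix elements between two kernel vectors never occur. For an affine function $\mathsf A+\mathsf B$ of $R$, split into Alice's and Bob's parts,
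$$[(\mathsf A+\mathsf B)\chi]_{lr}=\mathsf A_{lr}\sigma_r+\sigma_l\mathsf B_{rl},\qquad\sum_{lr}(\sigma_l^2+\sigma_r^2)|\mathsf A_{lr}|^2=\langle\mathsf A\mathsf A^\dagger+\mathsf A^\dagger\mathsf A\rangle_\chi.\tag{S1}$$
At finite energy, the second identity and its analogue for $\mathsf B$ make the double sums below absolutely convergent.

For real weights $g_l$, let $\chi_g=\sum_lg_l\sigma_l|l\rangle|l\rangle$.

**Lemma S1 (Local filters).** *Let $\chi$ have finite energy.*

*(a) Suppose that $g_l>0$ and $|\ln(g_l/g_r)|\le s|x_{lr}|$ with $s<1$. If $\chi_g$ is a Schwartz vector and $\chi_{1/g}$ is normalizable, then every $H$ as in Theorem 2 satisfies*
$$\operatorname{Re}\langle\chi_{1/g}|H\chi_g\rangle\ge(1-s^2)\langle H\rangle_\chi.$$

*(b) If $|g_l|\le g_*$ and $|g_l-g_r|\le s|x_{lr}|$, then for every $\xi\in\mathbb C$,*
$$\|(\mathsf A+\mathsf B-\xi)\chi_g\|\le g_*\|(\mathsf A+\mathsf B-\xi)\chi\|+s\,\langle\mathsf A\mathsf A^\dagger+\mathsf B\mathsf B^\dagger\rangle_\chi^{1/2}.$$

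*Proof.* (a) It suffices to take $H=(\mathsf A+\mathsf B)^2$ with Hermitian $\mathsf A,\mathsf B$. The weights cancel in the terms $\mathsf A^2$ and $\mathsf B^2$, so
$$\operatorname{Re}\langle\chi_{1/g}|H\chi_g\rangle-\langle H\rangle_\chi=2\sum_{lr}\big[\cosh\ln(g_l/g_r)-1\big]\sigma_l\sigma_r\operatorname{Re}(\mathsf A_{lr}\mathsf B_{lr}).$$
Since $\cosh sx-1\le s^2(\cosh x-1)$, this has modulus at most $s^2\sum(\sigma_l-\sigma_r)^2|\mathsf A_{lr}\mathsf B_{lr}|$. On the other hand, symmetrizing Eq. (S1) gives
$$\langle H\rangle_\chi=\sum_{lr}\Big[\tfrac12(\sigma_l^2+\sigma_r^2)(|\mathsf A_{lr}|^2+|\mathsf B_{lr}|^2)+2\sigma_l\sigma_r\operatorname{Re}(\mathsf A_{lr}\mathsf B_{lr})\Big]\ge\sum_{lr}(\sigma_l-\sigma_r)^2|\mathsf A_{lr}\mathsf B_{lr}|.$$

(b) If $\sigma_l\ge\sigma_r$, the $(l,r)$ entry for $\chi_g$ is $g_l$ times the entry for $\chi$, plus $(g_r-g_l)\sigma_r\mathsf A_{lr}$. The extra term has modulus at most $s\sigma_l|\mathsf A_{lr}|$. If $\sigma_l<\sigma_r$, factor out $g_r$ instead. The extra term is then at most $s\sigma_r|\mathsf B_{rl}|$. The triangle inequality concludes the proof. ∎

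## S2. Proof of Theorem 1

### Monitored damping

Choose a set of modes $z_i$ containing all $e_j,f_j$, and let $N=\sum_iz_i^\dagger z_i$ over this set. Let $\zeta$ be a standard complex Gaussian vector and put
$$\mathsf K_{t,\zeta}=e^{-tN/2}\exp\big(\sqrt{1-e^{-t}}\;\zeta\cdot z\big).$$
Let $\psi_t$ be the normalized vector $\mathsf K_{t,\zeta}\psi$, with the law of $\zeta$ reweighted by $\|\mathsf K_{t,\zeta}\psi\|^2$. Expanding the exponential shows that $\mathbb E|\psi_t\rangle\langle\psi_t|$ is the output of pure loss with transmissivity $e^{-t}$ on these modes. The relation $z\,e^{-tN/2}=e^{-t/2}e^{-tN/2}z$ shows that running the process for times $t$ and $t'$ is the same as running it for time $t+t'$.

Call $\psi$ *regular* if it lies in the domain of $e^{\epsilon z^\dagger z}$ for some $\epsilon>0$. Regularity is preserved by the process.

For $0<s\le1/4$ and $p_*>0$, define
$$h(p)=\frac{p^s}{p^s+p_*^s},\qquad k(p)=ph'(p)=sh(1-h),\qquad\varphi(p)=\int_0^ph,\qquad\Theta(\psi)=\operatorname{Tr}\varphi(\psi_A).$$
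The function $h$ is increasing and concave. Both $\ln h$ and $\ln k$ are $s$-Lipschitz in $\ln p$. We measure the spread of a vector by
$$\mathcal V(\chi)=\sum_j\min_{\xi,\xi'\in\mathbb C}\big(\|(e_j-\xi)\chi\|^2+\|(f_j-\xi')\chi\|^2\big).$$

### The dissipation inequality

**Lemma S2.** *Let $\psi$ be a regular unit vector and $\chi=k(\psi_A)^{1/2}\psi$. For every admissible $M$,*
$$\liminf_{t\downarrow0}\frac{\mathbb E\Theta(\psi_t)-\Theta(\psi)}t\ge\langle G-\mathcal E-CsR^2\rangle_\chi+c_\Psi\mathcal V(\chi),\tag{S2}$$
*where $C$ depends only on $\max_jq_j$. For all $t>0$, the quotient is at least $-2\|N\psi\|$.*

*Proof. The generator.* Let $p_l=\sigma_l^2$ be the Schmidt probabilities of $\psi$. Put $h_l=h(p_l)$ and $D_{lr}=(h_l-h_r)/(p_l-p_r)$, with the value $h'(p_l)$ if $p_l=p_r>0$. Concavity gives $0\le D_{lr}\max(p_l,p_r)\le1$. Write
$$\Theta(\psi_t)-\Theta(\psi)=\operatorname{Tr}h(\psi_A)(\psi_{t,A}-\psi_A)+\mathcal D_t,$$
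where $\mathcal D_t\ge0$ by Klein's inequality.

The generator of pure loss maps $|\psi\rangle\langle\psi|$ to an operator of trace norm at most $2\|N\psi\|$. This proves the last claim. It also gives the derivative at zero of the mean of the linear term. By Eq. (S1), each damped mode $z_i=\mathsf A+\mathsf B$ contributes
$$\langle z_i\psi|h(\psi_A)z_i\psi\rangle-\operatorname{Re}\langle z_ih(\psi_A)\psi|z_i\psi\rangle=\sum_{lr}(h_l-h_r)\big[p_r|\mathsf A_{lr}|^2+\sigma_l\sigma_r\operatorname{Re}(\overline{\mathsf A_{lr}}\mathsf B_{rl})\big].\tag{S3}$$
The right side is unchanged if we center $\mathsf A$ and $\mathsf B$ in $\psi$, which we now do. For fixed $\zeta$,
$$\psi_{t,A}=\psi_A+\sqrt t\sum_i\big(\zeta_i\operatorname{Tr}_B|z_i\psi\rangle\langle\psi|+{\rm h.c.}\big)+o(\sqrt t),$$
with centered $z_i$.

By pinching and Klein's inequality, $\mathcal D_t$ is at least the same remainder for the compressions to any finite set of eigenvectors of $\psi_A$. To this finite matrix we apply the Daleckii–Krein expansion. If the set contains kernel vectors, we first replace $\varphi$ by zero near the origin, which only lowers the remainder. Apply Fatou's lemma in $\zeta$ and let the finite set grow. We find that $\liminf\mathbb E\mathcal D_t/t$ is at least the sum over modes of
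$$\sum_{lr}D_{lr}\,p_r\,|\mathsf A_{lr}\sigma_r+\sigma_l\mathsf B_{rl}|^2.\tag{S4}$$
In the sum of (S3) and (S4), the terms with a kernel index cancel. What remains is
$$\sum_{lr}D_{lr}p_lp_r\big[|\mathsf A_{lr}|^2+|\mathsf B_{rl}|^2+2\cosh x_{lr}\operatorname{Re}(\overline{\mathsf A_{lr}}\mathsf B_{rl})\big].\tag{S5}$$
Centering affects only the diagonal part $\sum_lk(p_l)p_l|\mathsf A_{ll}+\mathsf B_{ll}|^2$. This part is smallest when the operators are centered in $\chi/\|\chi\|$. We use that centering for all ladder operators in the rest of the proof, while $G$ and $R^2$ keep their original meaning.

*Passing to $\chi$.* Let $\tilde\sigma_l$ and $\tilde x=\tilde x_{lr}$ refer to $\chi$, and write $x=x_{lr}$. The Lipschitz bound on $\ln k$ and the mean value theorem give
$$|\tilde x-x|\le s|x|,\qquad D_{lr}p_lp_r=\omega_{lr}\,\tilde\sigma_l\tilde\sigma_r\,\kappa(x),\qquad|\ln\omega_{lr}|\le s|x|.$$
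The functions $\kappa(x)$ and $\kappa(x)\cosh x$ are 1-Lipschitz and bounded by $1+|x|$. Replacing $(\omega_{lr},x)$ by $(1,\tilde x)$ therefore changes each coefficient in (S5) by at most a constant times
$$\tilde\sigma_l\tilde\sigma_r\big[(e^{s|x|}-1)(1+|x|)+s|x|\big]\le C's\,\tilde\sigma_l\tilde\sigma_r\cosh\tilde x .$$
By Eq. (S1), the total change is at most $Cs\langle R^2\rangle_\chi$.

*One pair.* Unpaired modes contribute nonnegatively, since either $\mathsf A$ or $\mathsf B$ vanishes. For a pair, let $a_{lr},b_{lr}$ be the matrix elements of $a_j,b_j$, and put $U_\pm=\frac12|a_{lr}\pm\overline{b_{lr}}|^2$. Add the $(l,r)$ term of $f_j$ and the $(r,l)$ term of $e_j$. The pair contributes
$$\mathcal I_j=\sum_{lr}\frac{\tilde\sigma_l\tilde\sigma_r\,\kappa(\tilde x)}{\sinh w_j}\big[(\cosh w_j-\cosh\tilde x)U_++(\cosh w_j+\cosh\tilde x)U_-\big].$$
The operator identity
$$e_jf_j+e_j^\dagger f_j^\dagger=\frac{\cosh w_j\,(a_jb_j+a_j^\dagger b_j^\dagger)-(a_j^\dagger a_j+b_j^\dagger b_j+1)}{\sinh w_j}$$
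gives
$$\langle e_jf_j+e_j^\dagger f_j^\dagger\rangle_\chi=\sum_{lr}\frac{\tilde\sigma_l\tilde\sigma_r}{\sinh w_j}\big[(\cosh w_j-\cosh\tilde x)U_+-(\cosh w_j+\cosh\tilde x)U_-\big].$$
For kernel indices we read $\tilde\sigma_l\tilde\sigma_r\cosh\tilde x=\frac12(\tilde\sigma_l^2+\tilde\sigma_r^2)$ and $\kappa(\pm\infty)=0$.

Subtract $\kappa_j$ times this expression from $\mathcal I_j$. The coefficient of $U_+$ is proportional to $(\cosh w_j-\cosh\tilde x)(\kappa(\tilde x)-\kappa(w_j))$. It is nonnegative because $\kappa$ decreases in $|x|$. Hence
$$\mathcal I_j-\kappa_j\langle e_jf_j+e_j^\dagger f_j^\dagger\rangle_\chi\ge\frac{\kappa_j}{2\sinh w_j}\sum_{lr}(\tilde\sigma_l^2+\tilde\sigma_r^2)U_-\ge\frac{\kappa_j\mathcal R_j}{4\cosh w_j},\tag{S6}$$
where $\mathcal R_j=\sum_{lr}|(f_j\chi)_{lr}-\overline{(e_j\chi)_{rl}}|^2$. The last step is Cauchy–Schwarz applied to
$$(f_j\chi)_{lr}-\overline{(e_j\chi)_{rl}}=\frac{(\tilde\sigma_r+q_j\tilde\sigma_l)(a_{lr}-\overline{b_{lr}})}{\sqrt{1-q_j^2}}.$$

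*Admissibility.* Polarization gives $4|Q(\zeta,\zeta')|\le\zeta^\dagger M\zeta+\zeta'^\dagger M\zeta'$ for the symmetric bilinear form of $Q$. Apply this to the vectors $(z\chi)_{lr}$ and $(z\chi)_{rl}$, and sum over $l,r$. The result bounds the cross terms in $\sum_j\kappa_j\mathcal R_j$, and so
$$\sum_j\kappa_j\big(\|e_j\chi\|^2+\|f_j\chi\|^2\big)\le\sum_j\kappa_j\mathcal R_j+\langle z^\dagger Mz\rangle_\chi.\tag{S7}$$
Finally, centering can only lower $\langle H\rangle_\chi$, so $\langle Q+Q^\dagger\rangle_\chi\ge\langle G-\mathcal E\rangle_\chi+\langle z^\dagger Mz\rangle_\chi$. Combining this with (S6) and (S7) proves (S2), since $c_\Psi=\kappa(w)/(4\cosh w)$. ∎

### Completion of the proof

Minimizing $\zeta^\dagger M\zeta$ over the unpaired coordinates gives a smaller admissible matrix. We may therefore assume that $M$ involves only paired modes, and we damp only those.

Let $\psi$ first have finitely many $z$-photons. By Lemma S2, $\mathbb E\Theta(\psi_t)+C't$ is nondecreasing for some $C'$. By the semigroup property and Fatou's lemma, the derivative of $\mathbb E\Theta(\psi_t)$ is almost everywhere at least the mean of the right side of (S2). We can thus integrate (S2) over $[0,T]$.

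Take $p_*=1$, multiply by $4/s$, and let $s\downarrow0$. Then $\frac4s(\Theta-\frac12)\to-E-1$ monotonically. Moreover $4k/s\uparrow1$, so $2\chi/\sqrt s\to\psi_t$ in the energy norm, with uniformly bounded energies. Since loss multiplies $\langle G-\mathcal E\rangle$ by $e^{-t}$, we obtain
$$E(\psi)-\mathbb EE(\psi_T)\ge(1-e^{-T})\langle G-\mathcal E\rangle_\psi+c_\Psi\int_0^T\mathbb E\mathcal V(\psi_t)\,dt.$$
As $T\to\infty$, the paired modes converge to $\bigotimes_j\Psi_{q_j}$. Lower semicontinuity gives $\liminf\mathbb EE(\psi_T)\ge\mathcal E$.

It remains to evaluate the integral. The polynomial $U(r,\omega)=\|(1-r)^{N/2}e^{\omega\cdot z}\psi\|^2$ satisfies $\partial_rU+\sum_i\partial_i\bar\partial_iU=0$. Evaluate it at $\omega=\sqrt r\zeta$. The Gaussian mean of $U\ln U$ then has $r$-derivative equal to the Gaussian mean of $|\partial U|^2/U$; zeros are handled by first using $U+\epsilon$. With $r=1-e^{-t}$, we have $\partial_iU=e^{t/2}U\langle z_i\rangle_{\psi_t}$. At the endpoints, $U(0,0)=1$ and $U(1,\zeta)=e^{|\zeta|^2}\mathcal Q_\psi(\bar\zeta)$. Thus
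$$\int_0^\infty\mathbb E\sum_i|\langle z_i\rangle_{\psi_t}|^2dt=\langle N\rangle_\psi-\mathcal W(\psi).$$
Subtracting this from $\int_0^\infty\mathbb E\langle N\rangle_{\psi_t}dt=\langle N\rangle_\psi$ gives $\int_0^\infty\mathbb E\mathcal V(\psi_t)\,dt=\mathcal W(\psi)$.

For a general finite-energy state, truncate the photon number. The mean of $G$ converges, $E$ converges by energy-constrained continuity [15], and $\mathcal W$ is lower semicontinuous by Fatou's lemma. This proves Theorem 1. ∎

## S3. Proof of Theorem 2

Let $\|\phi\|_p$ be the $\ell^p$ norm of the Schmidt coefficients. Equation (6) states that
$$\|e^{-\tau H/2}\phi\|_2\le e^{-\frac12\Gamma\tanh\tau}\|\phi\|_{2\alpha}.$$
Local Fock truncations do not increase the right side, so we may take $\phi$ to be a finite Fock vector. We may also replace $H$ by $H+\epsilon R^2$. This preserves the hypothesis and converges to $H$ in the strong resolvent sense.

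The new $H$ is, up to a Gaussian unitary and a constant, a sum of oscillators with positive frequencies. Hence $\phi_t=e^{-tH/2}\phi$ is a smooth curve of Schwartz vectors, whose Schmidt coefficients $\sigma_l$ decay faster than any power of $l$.

For $0\le t\le\tau$, put $s=\tanh(\tau-t)$ and $p=2/(1+s)\in(1,2]$. At a given time, normalize so that $\sum_l\sigma_l^p=1$, and let $\chi=\sum_l\sigma_l^{p/2}|l\rangle|l\rangle$. This unit vector has finite energy, because $\sigma_l\langle l|R_A^2|l\rangle$ and $\sigma_l\langle l|R_B^2|l\rangle$ are bounded and $\sum_l\sigma_l^{p-1}<\infty$.

With $g_l=\sigma_l^{sp/2}$, the vectors $\chi_g$ and $\chi_{1/g}$ have coefficients $\sigma_l$ and $\sigma_l^{p-1}$. Differentiating the Schatten norm and applying Lemma S1(a),
$$\frac d{dt}\ln\|\phi_t\|_p=-\frac12\operatorname{Re}\langle\chi_{1/g}|H\chi_g\rangle+\frac{\dot s}2E(\chi)\le-\frac{1-s^2}2\big[\langle H\rangle_\chi+E(\chi)\big]\le\frac{\dot s}2\Gamma,$$
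where we used $\dot s=-(1-s^2)$. Integration gives Eq. (6).

Any state $\omega$ obtained by LOCC from Schmidt rank $K$ lies in the closed convex hull of pure states with $S_\alpha\le\ln K$. Since $\tau-\tau^3/3\le\tanh\tau\le\tau$, Eq. (6) gives $\operatorname{Tr}\omega e^{\tau G}\le K^\tau e^{\Gamma\tau^3/3}$. Markov's inequality with $\tau=\sqrt{\Delta/\Gamma}$ yields
$$\Pr\nolimits_\omega(G>\ln K+\Delta)\le\exp\!\Big(-\frac{2\Delta^{3/2}}{3\sqrt\Gamma}\Big).\tag{S8}$$
Monotonicity of the fidelity under this two-outcome measurement gives Eq. (7). ∎

The hypothesis of Theorem 2 survives if constants are added to the affine functions whose squares form $H$. Indeed, suppose that it holds for $H=\sum_iY_i^2$ with linear $Y_i$. Centering $\psi$ is a local unitary, so $E(\psi)+\sum_i\operatorname{Var}_\psi Y_i\ge\Gamma$, and $\langle(Y_i-y_i)^2\rangle\ge\operatorname{Var}Y_i$ for all real $y_i$.

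## S4. Supporting observables

Let $c_i$ be the annihilators of the vacuum normal modes of $\rho_V$. Since $\gamma\le V$, they also annihilate $\Psi$. Complete them to a unitary recombination $(c,d)$ of $z$. Then $\rho_V$ is the $c$-vacuum times a state of the $d$-modes with covariance $I/2+\Sigma$. Here $\Sigma\ge0$, and all symplectic eigenvalues of $I/2+\Sigma$ exceed $1/2$. Split
$$Q=Q_0(d)+P,\qquad P=\sum_ic_i\ell_i(d)+Q_1(c),$$
with linear forms $\ell_i$. Then $v=\|Q^\dagger\Psi\|^2=v_0+v_1$, where $v_0=\|Q_0^\dagger\Psi\|^2$ and $v_1=\|P^\dagger\Psi\|^2$. Put $N_c=\sum_ic_i^\dagger c_i$ and $N_\ell=\sum_i\ell_i^\dagger\ell_i$.

Let $\rho_t$ be the result of damping all modes of $\rho_V$ for time $t$. This replaces $\Sigma$ by $e^{-t}\Sigma$.

**Lemma S3.** *There is an observable $G_0=\mathcal E+Q_0+Q_0^\dagger-d^\dagger M_0d$ whose law in every $\rho_t$ equals its law in $\Psi$, with mean $\mathcal E$ and variance $v_0$. For $0<\eta\le1$, the observable*
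$$G_\eta=G_0+P+P^\dagger-\frac2\eta N_c-\eta N_\ell\tag{S9}$$
*has the form (4) with admissible $M$. It satisfies $\Gamma=O(1/\eta)$ and $\operatorname{Tr}\rho_VG_\eta=\mathcal E-O(\eta)$.*

If there are no $c$-modes, then $G_\eta=G_0$ and $v_0=v$. This case is the supporting quadratic of Ref. [4].

*Proof.* Pure covariances of the $d$-modes have the form $\frac12e^X$, where $X$ ranges over the space $\mathcal X$ of symmetric matrices that anticommute with the symplectic form. In the quadratures $R_d$ of these modes, write $Q_0+Q_0^\dagger=R_d^{\mathsf T}\mathsf qR_d$ with $\mathsf q\in\mathcal X$.

If $X<2\Sigma$, then $\frac12e^{\epsilon X}\le I/2+\Sigma$ for small $\epsilon>0$. Together with the $c$-vacuum, this gives a feasible seed with $O(\epsilon^2)$ $z$-photons. Its entanglement is at most its mean of $L$ plus the entropy of Alice's unpaired modes. By Eq. (3), this is $\mathcal E+\frac\epsilon2\operatorname{Tr}\mathsf qX+o(\epsilon)$. Optimality of $\Psi$ therefore gives $\operatorname{Tr}\mathsf qX\ge0$ whenever $X<2\Sigma$.

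Such $X$ exist. Williamson's theorem gives $\frac12e^X<I/2+\Sigma$ for some $X\in\mathcal X$, and $X\le e^X-I$. By Lagrange duality under Slater's condition, there is $\mathsf H\ge0$ with
$$\operatorname{Tr}\mathsf qX+\operatorname{Tr}\mathsf H(X-2\Sigma)\ge0\qquad\text{for all }X\in\mathcal X.$$
Thus $\mathsf H\Sigma=0$, and $\mathsf H+\mathsf q$ is orthogonal to $\mathcal X$. The latter means that $R_d^{\mathsf T}(\mathsf H+\mathsf q)R_d=d^\dagger M_0d+\text{const}$ for a Hermitian $M_0$. Hence $G_0=\text{const}-R_d^{\mathsf T}\mathsf HR_d$. This observable is invariant under the displacements that turn $\Psi$ into $\rho_t$, which proves the claim about its law.

For admissibility, treat $c,d$ as complex vectors. Positivity of $\mathsf H$ gives $2|Q_0|\le d^\dagger M_0d$. Since $\kappa_j\le1$, we have $2|Q_1|\le|c|^2$. Finally, $2|c_i\ell_i|\le|c_i|^2/\eta+\eta|\ell_i|^2$. The mean of $G_\eta$ follows because $\rho_V$ contains no $c$-photons. ∎

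## S5. Proof of Theorem 3 in the general case

Fix $y\in\mathbb R$. Suppose that, for infinitely many $n$, some decomposition of $\rho_V^{\otimes n}$ satisfies
$$\mathbb E\sum_{l\le K_n}p_l\ge F,\qquad\ln K_n\le n\mathcal E+y\sqrt n.$$
We prove that $F\le\Phi(y/\sqrt v)$. Together with the lower bound in the Letter and monotonicity in $K$, this gives Eq. (9).

Fix $0<\delta<1$ and $\Lambda>|y|+1$. Constants may depend on $V,y,\delta,\Lambda$, but not on $n$. The quantities $N_c,N_\ell,R^2,\mathcal V$ now include all $n$ copies, and we damp all modes. Almost every component of a Gaussian state is regular.

### Localizing the decomposition

Put $y_l=(-\ln p_l-n\mathcal E)/\sqrt n$. Take $s=\delta^{-2}n^{-1/2}$, and choose $p_*$ so that
$$h(p_l)=\big[1+e^{(y_l-y-2\delta)/\delta^2}\big]^{-1}.$$
Since $ph(p)/(1+s)\le\varphi(p)\le ph(p)$,
$$\sum_{y_l\le y+\delta}p_l-e^{-1/\delta}-s\le\Theta\le\sum_{y_l\le y+3\delta}p_l+e^{-1/\delta}.\tag{S10}$$
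Among the first $K_n$ probabilities, those with $y_l>y+\delta$ sum to at most $e^{-\delta\sqrt n}$. So initially $\mathbb E\Theta\ge F-e^{-1/\delta}-o(1)$.

The function $\mathbb E\Theta(\psi_t)$ is bounded, and it is continuous by Scheffé's lemma. Let $t$ maximize $\mathbb E\Theta(\psi_t)-t$ over $[0,\infty)$. From now on, $\psi$ and $\mathbb E$ refer to the ensemble at this time, which decomposes $\rho_t^{\otimes n}$. Its value of $\mathbb E\Theta$ is at least the initial one, and all its forward difference quotients are at most $1$.

Let $G=\Gamma-H$ be the $n$-copy sum of (S9) with $\eta=n^{-1/2}$. Lemma S2 and Fatou's lemma give
$$c_\Psi\,\mathbb E\mathcal V(\chi)\le1+Cs\,\mathbb E\langle R^2\rangle_\chi+\mathbb E\langle n\mathcal E-G\rangle_\chi.\tag{S11}$$
Since $k\le s$, the middle term is $O(s^2n)=O(1)$.

For the last term, note that
$$\Gamma=O(n^{3/2}),\qquad\mathbb E\|(G-n\mathcal E)\psi\|^2=O(n).\tag{S12}$$
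Indeed, $N_c\psi=0$, the observable $G_0-\mathcal E+P+P^\dagger$ has zero mean and bounded variance in $\rho_t$, and $\eta^2\,\mathbb E\|N_\ell\psi\|^2=O(n)$. Apply Lemma S1(a) to $\chi$, with weights $k^{-1/2}$ and parameter $2s$. It gives
$$(1-4s^2)\langle H\rangle_\chi\le\operatorname{Re}\langle k(\psi_A)\psi|H\psi\rangle\le(\Gamma-n\mathcal E)\|\chi\|^2+s\|(G-n\mathcal E)\psi\|.$$
Because $\|\chi\|^2\le s$, the last term of (S11) is at most $O(s^3\Gamma+s\sqrt n)=O(1)$. Therefore
$$\mathbb E\mathcal V(\chi)=O(1).\tag{S13}$$

### A localized vector of small Schmidt rank

Choose a Lipschitz function $0\le g\le1$ that equals $1$ on $[-\Lambda,y+3\delta]$ and is supported in $[-\Lambda-1,y+4\delta]$. Put $\phi=\sum_lg(y_l)\sigma_l|l\rangle|l\rangle$. Its Schmidt rank is at most $\exp[n\mathcal E+(y+4\delta)\sqrt n]$.

Equations (2) and (7), with $\Delta=\Lambda\sqrt n/2$, together with (S12) and Chebyshev's inequality, give $\mathbb E\sum_{y_l<-\Lambda}p_l\le C_V/\Lambda^2$. Here $C_V$ is independent of $\delta$ and $\Lambda$. By (S10),
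$$\mathbb E\langle\psi|\phi\rangle\ge F-2e^{-1/\delta}-C_V/\Lambda^2-o(1),\qquad\|\phi\|^2\le\langle\psi|\phi\rangle.\tag{S14}$$
The marginals satisfy $\phi_A\le\psi_A$ and $\phi_B\le\psi_B$. Hence every moment $\mathbb E\langle(R^2/n)^j\rangle_\phi$ is bounded in $n$.

We now use Lemma S1(b) twice. As a filter on $\psi$, the weights have Lipschitz constant $O(n^{-1/2})$, so $\mathbb E\langle N_c\rangle_\phi=O(1)$. As a filter on $\chi$, the weights $g/\sqrt k$ are $O(n^{1/4})$, with Lipschitz constant $O(n^{-1/4})$. So (S13) gives $\mathbb E\mathcal V(\phi)=O(\sqrt n)$.

Each $\ell_i=\partial Q/\partial c_i-\partial Q_1/\partial c_i$ is a fixed linear combination of the operators $e_j$, $f_j$ and $c$ of its copy. There is thus a vector of complex numbers $\xi=\xi(\psi)$ with
$$\mathbb E\langle N_{\ell-\xi}\rangle_\phi=O(\sqrt n).\tag{S15}$$

We may assume that $|\xi|^2\le4C_1n$ for a constant $C_1$. To see this, note that for suitable constants
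$$\langle N_\ell\rangle_\phi\le C_1n\|\phi\|^2+r,\qquad r=C\big\langle(R_A^2-C'n)_++(R_B^2-C'n)_+\big\rangle_\psi,\qquad\mathbb Er=O(\sqrt n).$$
If $|\xi|^2>4C_1n$, then $C_1n\|\phi\|^2\le\frac12\langle N_\ell\rangle_\phi+\frac12\langle N_{\ell-\xi}\rangle_\phi$. This gives $\langle N_\ell\rangle_\phi\le\langle N_{\ell-\xi}\rangle_\phi+2r$, so we can replace such a $\xi$ by zero.

### Collective operators

Define
$$X=\frac1{\sqrt n}\sum_{\rm copies}(G_0-\mathcal E),\qquad\mathcal P=\frac1{\sqrt n}\sum_{\rm copies}P\big|_{\ell\to\ell-\xi},\qquad\mathsf m=\frac{N_{\ell-\xi}}n.$$
Consider sums over copies of polynomials of degree at most two, with bounded coefficients, in the quadratures of a copy and its components of $\xi,\bar\xi$.

- A *type I* operator is such a sum divided by $n$. An example is $\mathsf m$.
- A *type II* operator is such a sum divided by $\sqrt n$, in which every monomial contains a $c$ or $c^\dagger$ and is normally ordered in them. Examples are $\mathcal P$ and $\mathcal P^\dagger$.

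Since $|\xi|^2=O(n)$, a type I operator obeys $\|S\zeta\|\le C\|R^2\zeta\|/n$. A type II operator obeys the same bound on vectors with a bounded number of $c$-photons. This is Cauchy–Schwarz in $\sum_ic_i^\dagger\mathsf L_i$ and $\sum_i\mathsf L_ic_i$, where $\mathsf L_i$ is the remaining factor, because $\sum_ic_i^\dagger c_i$ is bounded on such vectors. For both types, $[R^2/n,S]$ is $n^{-1/2}$ times a type I operator.

By induction, a product of $j$ such operators maps a vector $\zeta$ without $c$-photons to a vector of norm at most $C_j\|(R^2/n)^j\zeta\|$. For $\mathsf m^j$, no condition on $\zeta$ is needed, and $C_j=C^j+o(1)$. In particular, (S15) gives
$$\mathbb E\|\mathsf m\phi\|^2\le\big(\mathbb E\langle\mathsf m\rangle_\phi\;\mathbb E\langle\mathsf m^3\rangle_\phi\big)^{1/2}=O(n^{-1/4}).\tag{S16}$$

### A test adapted to each component

Put $\lambda=\ln n$ and
$$T_0=X+\mathcal P+\mathcal P^\dagger-\frac2\lambda N_c-\lambda\mathsf m,\qquad T=T_0+(\lambda+\Lambda)\mathsf m.$$
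The operator $n\mathcal E+\sqrt n\,T_0$ is the $n$-copy sum of (S9), with $\eta=\lambda/\sqrt n$ and $\ell$ replaced by $\ell-\xi$. This replacement only shifts the squares $|c_i-\eta\bar\ell_i|^2/\eta$ in the Weyl symbol of $H$. By the remark closing Sec. S3, Eq. (S8) applies, with $\Gamma=O(n^{3/2}/\lambda)$. Taking $\Delta=\delta\sqrt n$, we get
$$\|\mathbf 1\{T_0>y+5\delta\}\phi\|^2\le e^{-c\sqrt\lambda}.\tag{S17}$$

Within each copy, the Heisenberg equations of $T_0$ are linear in the quadratures and $\xi$, with bounded coefficients. In the equation for $\ell_i$ the coefficients are $O(n^{-1/2})$, because $\ell_i$ commutes with $N_c$. So for bounded $\theta$, the difference $e^{-i\theta T_0}\mathsf me^{i\theta T_0}-\mathsf m$ is $n^{-1/2}$ times a type I operator. Duhamel's formula and (S16) give
$$\mathbb E\|(e^{i\theta T}-e^{i\theta T_0})\phi\|^2=O(\lambda^2n^{-1/4})\to0.$$
By Fourier inversion, $\mathbb E\|[u(T)-u(T_0)]\phi\|^2\to0$ for every smooth compactly supported $u$. With (S17), this shows that $\mathbb E\|\mathbf 1\{y+6\delta<T\le\Lambda'\}\phi\|^2\to0$ for each fixed $\Lambda'$.

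Let $\Pr$ denote the law of $T$ in $\psi$, averaged over the ensemble. Split $\mathbb E\langle\psi|\phi\rangle$ over the three spectral ranges of $T$, and use Cauchy–Schwarz and (S14):
$$\mathbb E\langle\psi|\phi\rangle\le\sqrt{\Pr(T\le y+6\delta)\;\mathbb E\langle\psi|\phi\rangle}+\sqrt{\Pr(T>\Lambda')}+o(1).\tag{S18}$$

### The limiting law

Every fixed word in $X$, $N_c$ and operators of types I and II maps $\psi$ to a vector of bounded mean square norm. To see this, move $N_c$ and $X$ to the right. Commutators with either of them preserve the type, and $N_c\psi=0$. It remains to bound $\mathbb E\|(R^2/n)^jX^i\psi\|^2$. This is a moment of the product state $\rho_t^{\otimes n}$, and it is bounded because the summands of $X$ are centered.

The commutators $[X,\mathsf m]$, $[X,\mathcal P]$ and $[\mathsf m,\mathcal P]$ are $n^{-1/2}$ times operators of type I or II. So is
$$[\mathcal P,\mathcal P^\dagger]-v_1-\mathsf m,$$
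as one finds by normally ordering the $c$-operators. All these terms, and $N_c/\lambda$, drop out of moments as $n\to\infty$. Since $\mathcal P\psi=0$, Wick's theorem gives
$$\mathbb E\langle T^j\rangle_\psi=\mathbb E\langle\pi_j(X,\mathsf m)\rangle_\psi+o(1).$$
Here the polynomial $\pi_j(x,\mu)$ is the $j$th moment of a normal variable with mean $x+\Lambda\mu$ and variance $v_1+\mu$.

Along a subsequence, the mixed moments of $(X,\mathsf m)$ converge to a linear functional on $\mathbb R[x,\mu]$ that is nonnegative on squares. By Lemma S3, its $x$-moments are those of a centered normal law of variance $v_0$. Its $\mu$-moments grow at most geometrically. Nussbaum's theorem [16] states that such a functional comes from a measure whenever each coordinate satisfies Carleman's condition, as both do here. We obtain random variables $(x,\mu)$ with $\mu$ bounded and nonnegative.

Let $Z,Z'$ be standard normal variables, independent of each other and of $(x,\mu)$. By the method of moments, $T$ converges in law to
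$$x+\sqrt{v_1}\,Z+\Lambda\mu+\sqrt\mu\,Z'\ \ge\ x+\sqrt{v_1}\,Z-\frac{Z'^2}{4\Lambda}.$$
The variable $x+\sqrt{v_1}Z$ is normal with variance $v$. Let $n\to\infty$ and then $\Lambda'\to\infty$ in (S18). With (S14), we obtain
$$F-2e^{-1/\delta}-\frac{C_V}{\Lambda^2}\le\Pr\Big(\sqrt v\,Z-\frac{Z'^2}{4\Lambda}\le y+6\delta\Big).$$
Letting $\Lambda\to\infty$ and $\delta\to0$ proves Theorem 3. ∎

## S6. Proof of Theorem 4

### Teleportation and the converse

Teleportation with gain $\sqrt{\tau_{\mathcal N}}$ rescales the input quadratures and adds the resource quadratures
$$x_B-\sqrt{\tau_{\mathcal N}}\,x_A,\qquad p_B+\sqrt{\tau_{\mathcal N}}\,p_A.\tag{S19}$$
The protocol depends only on the restriction of the resource to the algebra they generate. In $\Psi_q$, both have variance $|1-\tau_{\mathcal N}|(N_B+\frac12)$, respectively $\xi$. Thus $\Psi_q$ simulates $\mathcal N$ exactly [17].

Our assumptions give $q<t:=\min(\tau_{\mathcal N}^{1/2},\tau_{\mathcal N}^{-1/2})$. Let $G$ be the EPR observable described after Eq. (4), with the parties exchanged for an amplifier. It is a function of the quadratures (S19).

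Feed halves of $n$ squeezed vacua into a simulator, and let Alice keep the references. The result is prepared by LOCC from rank $K$, so Eq. (7) bounds its fidelity with the ideal output. As the probe squeezing tends to infinity at fixed $n$, the covariance of (S19) in the ideal output tends to that in $\Psi_q$. The law of $G_n$ therefore converges to its law in $\Psi_q^{\otimes n}$. The choice $\Delta=(n\Gamma\ln^2n)^{1/3}$ and Berry–Esseen give the right inequality in Eq. (11).

### A family of exact resources

Expectations below are in $\Psi_q^{\otimes n}$. Let $L_*$ lie midway between consecutive eigenvalues of $L_n$, with $(L_*-n\mathcal E)/\sqrt n\to y$. Put
$$\hat G=\frac{G_n-L_*}{n^{1/3}},\qquad\hat L=\frac{L_n-L_*}{n^{1/3}},\qquad\Pi=\mathbf 1\{\hat L<0\}.$$
The projector $\Pi$ acts on Alice's side and has rank $K\le e^{L_*}$.

For real functions with $u_1^2+u_2^2=1$, consider
$$\omega=\sum_{i=1,2}u_i(\hat G)\,|\Psi_q\rangle\langle\Psi_q|^{\otimes n}\,u_i(\hat G).$$
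This state agrees with $\Psi_q^{\otimes n}$ on the algebra of the $n$ pairs (S19). For $t=1$, that algebra is commutative. For $t<1$, it consists of $n$ modes in a thermal state, which commutes with $G_n$. Hence $\omega$ simulates all $n$ uses exactly, even against adaptive tests.

By Eq. (2), a simulation of rank $K$ therefore achieves fidelity at least
$$F_K(\omega)\ge\langle\Pi\rangle+\mathcal B_n(u_1)+\mathcal B_n(u_2),\qquad\mathcal B_n(u)=-\tfrac12\big\langle[u(\hat G),[u(\hat G),\Pi]]\big\rangle.\tag{S20}$$

**Lemma S4.** *There is $\beta>0$ such that, for every real Schwartz function $u(x)=\int\hat u(k)e^{ikx}dk$,*
$$n^{1/6}\mathcal B_n(u)\to\mathcal B(u):=\frac{i\,e^{-y^2/2v}}{\sqrt{2\pi v}}\iint\hat u(k)\,\hat u(-k-\theta)\,\frac{e^{i\beta[(k+\theta)^3-k^3]/3}-e^{i\beta\theta^3/3}}\theta\,dk\,d\theta.$$

*Proof.* For one copy, subtract $\mathcal E$ from $G$ and $L$, and put $\gamma(k',\theta,k)=\langle e^{ik'G}e^{i\theta L}e^{ikG}\rangle$. By Eqs. (3) and (4), $L-G$ is a combination of $e^\dagger e$ and $f^\dagger f$ with positive coefficients. It annihilates $\Psi_q$, and $\beta=\langle G(L-G)G\rangle>0$.

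Let $r=k+k'+\theta$ and $\varrho=|k|+|k'|+|\theta|$. Duhamel's formula for $e^{i\theta L}-e^{i\theta G}$, expanded to first order on each side of $L-G$, gives
$$\gamma(k',\theta,k)=\gamma(0,0,r)+i\beta\int_0^\theta(k+x)(k+x-r)\,dx+O(|\theta|\varrho^3).$$
Define $\gamma_n$ in the same way from $\hat G$ and $\hat L$. For $\varrho\le2n^{1/20}$, taking $n$th powers yields
$$\gamma_n(k',\theta,k)=\gamma_n(0,0,r)\exp\Big[i\beta\int_0^\theta(k+x)(k+x-r)\,dx+O(|\theta|n^{-1/6})\Big].\tag{S21}$$
In this range $|\gamma_n(0,0,r)|\le e^{-cn^{1/3}r^2}$. Also $\gamma_n(0,0,n^{-1/6}r')\to e^{-iyr'-vr'^2/2}$ for fixed $r'$.

The spectrum of $\hat L$ consists of odd multiples of $\epsilon_n=wn^{-1/3}$, where $w=-\ln q$. So
$$\Pi=\frac12+\frac i{2\pi}\,{\rm p.v.}\!\int_{|\theta|\le\pi/2\epsilon_n}e^{i\theta\hat L}\frac{\epsilon_n\,d\theta}{\sin\epsilon_n\theta}.$$
Expand both factors $u(\hat G)$ in Fourier integrals. Since $\|\Pi\|\le1$, we may restrict to $|k|,|k'|\le n^{1/20}/4$, with an error smaller than any power of $n$. Up to this error, $\mathcal B_n(u)$ equals
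$$\frac i{2\pi}\iiint\hat u(k)\hat u(k')\Big[\gamma_n(k',\theta,k)-\tfrac12\gamma_n(k+k',\theta,0)-\tfrac12\gamma_n(0,\theta,k+k')\Big]\frac{\epsilon_n\,d\theta\,dk\,dk'}{\sin\epsilon_n\theta}.$$

For $|\theta|\ge n^{1/20}$, each $\gamma_n$ has modulus at most $e^{-cn^{1/3}\theta^2}$. When the single-copy arguments are small, this follows from $|\gamma|=1-vr^2/2+O(\varrho^3)$ and $|r|\ge|\theta|/2$. Otherwise it follows by continuity from $|\gamma(0,\theta,0)|<1$ for $0<|\theta|\le\pi/2w$. This region is therefore negligible.

In the remaining region, use (S21) and change variables from $\theta$ to $r'=n^{1/6}r$. The bracket divided by $\theta$ is bounded by $Ce^{-cr'^2}(1+k^2+k'^2+r'^2)$. Dominated convergence gives the stated limit. ∎

### A strict gain

Take $u(x)=e^{-(x-x_0)^2/2}$. The Gaussian integral over $k$ shows that $\mathcal B(u)$ is a fixed positive multiple of $\int e^{i\theta x_0}\Upsilon(\theta)\,d\theta$, where
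$$\Upsilon(\theta)=\frac i\theta\,e^{-\theta^2/4}\Big[\frac{e^{i\beta\theta^3/12}}{\sqrt{1-i\beta\theta}}-e^{i\beta\theta^3/3}\Big].$$
This function is Schwartz on the real line and analytic for $|\operatorname{Im}\theta|<1/\beta$.

Suppose that $\mathcal B(u)\le0$ for every $x_0$. Then $-\Upsilon$ is the Fourier transform of a finite positive measure. If such a transform is analytic in a horizontal strip around the real axis, it is given there by its Fourier integral [18]. It is therefore bounded on each horizontal line of the strip.

On the line $\operatorname{Im}\theta=-1/(2\beta)$, however, the first term of $\Upsilon$ is bounded, while the second grows like $e^{(\operatorname{Re}\theta)^2/4}/|\theta|$. This contradiction shows that $\mathcal B(u)>0$ for some $x_0$.

Fix this $u$, and take $u_1=\sqrt\delta\,u$ and $u_2=\sqrt{1-\delta u^2}$. Constants drop out of $\mathcal B_n$, and $1-u_2=O(\delta)$ in Schwartz space. Thus
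$$n^{1/6}[\mathcal B_n(u_1)+\mathcal B_n(u_2)]\to\delta\,\mathcal B(u)+O(\delta^2).$$
For a small fixed $\delta$, this limit is a number $c_1>0$. It depends on the sequence $L_*$ only through $y$.

Finally, choose $y=\sqrt v\,\Phi^{-1}(1-\varepsilon)$ and $L_*=n\mathcal E+y\sqrt n-c_2n^{1/3}+O(1)$, with $0<c_2<c_1\sqrt{2\pi v}$. Berry–Esseen gives
$$\langle\Pi\rangle\ge1-\varepsilon-\frac{c_2\,n^{-1/6}}{\sqrt{2\pi v}}-O(n^{-1/2}).$$
By (S20), the simulation fidelity exceeds $1-\varepsilon$ for large $n$, while $\ln K\le L_*$. This proves the left inequality in Eq. (11). ∎
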